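# Boosting Additive Approximations of the 1-Wasserstein Distance to (1+ε)-Relative Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to turn an additive approximation algorithm for the 1-Wasserstein distance into a relative one. Let $T(n,\delta)$ be the time needed for additive error $\delta$. Agarwal, Raghvendra, Shirzadian and Sowle obtained an expected approximation factor of $O(d\log_{\sqrt d/\varepsilon}n)$ for $n$ points in $\mathbb R^d$ in $O(T(n,\varepsilon/d)\log n)$ time. We reduce the factor to $1+\varepsilon$. For any constants $\varepsilon,\gamma>0$ and any input of polynomial spread, our algorithm finds a $(1+\varepsilon)$-approximate transport plan with high probability in $O(T(4n,\delta)\log n+dn^{1+\gamma})$ time. The accuracy $\delta=\Omega_\gamma(\varepsilon^2/\log(1/\varepsilon))$ depends on neither $n$ nor $d$. The additive algorithm has to handle only uniform masses, and it need not return dual weights. It follows that additive and relative approximation schemes for high-dimensional Euclidean transport have the same running-time exponent.

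## 1 Introduction

Let $\mu$ and $\nu$ be probability distributions supported on $n$ points of $\mathbb R^d$. Their 1-Wasserstein distance $\mathcal W(\mu,\nu)$ is the least cost of moving $\nu$ onto $\mu$, where each unit of mass pays the distance it travels. When the distributions are uniform on two multisets of equal size, computing it is the Euclidean Bipartite Matching (EBM) problem.

The solvers common in machine learning have an error proportional to the diameter of the input. Such a guarantee says little once the two distributions are close. Agarwal et al. (2023) showed that any such solver can be given a relative guarantee by running it in the cells of a random hierarchical grid. Their approximation factor grows with $n$ and is linear in $d$.

We show that both losses can be removed. For every constant $\varepsilon$, a logarithmic number of calls at *constant* additive accuracy gives a $(1+\varepsilon)$-approximation in any dimension. We know of no earlier reduction with this property.

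### 1.1 Problem Definition

Let $P$ be the union of the supports, with $|P|=n$. We write $\|\cdot\|$ for the $\ell_p$ norm with a fixed $p\in[1,2]$; the main case is $p=2$. Scale $P$ so that its smallest distance is $1$. Its largest distance $\Delta$ is then the *spread*.

A vector $z\in\mathbb R^P$ is *balanced* if its entries sum to zero. A *transport plan* for $z$ is a function $\sigma:P\times P\to\mathbb R_{\ge0}$ whose marginals are the positive and negative parts of $z$. Its cost is $w(\sigma)=\sum\sigma(u,v)\|u-v\|$. Mass common to $\mu$ and $\nu$ can stay in place, so $\mathcal W=\mathcal W(\mu,\nu)$ is the least cost of a plan for $\eta=\nu-\mu$. We assume $\eta\neq0$. A plan is *$(1+\varepsilon)$-approximate* if it costs at most $(1+\varepsilon)\mathcal W$, and *$\delta$-close* if it costs at most $\mathcal W+\delta$.

An *additive algorithm* takes an EBM instance of Euclidean diameter at most $1$ and returns a $\delta$-close plan, which may be fractional. We let $T(n,\delta)$ bound its running time on at most $n$ points per side in dimension $O(\delta^{-2}\log n)$. By the Johnson–Lindenstrauss lemma, this dimension is the general case. The algorithm may be randomized if it succeeds with high probability. Throughout, this means probability $1-n^{-c}$ for any desired constant $c$. Running times count arithmetic operations on real numbers.

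### 1.2 Related Work

**Relative Approximations:** In fixed dimension, $(1+\varepsilon)$-approximate plans can be found in near-linear time, with a factor $\varepsilon^{-O(d)}$ (Fox & Lu (2023); Agarwal et al. (2024)). In high dimension, the spanners of Har-Peled et al. (2013) and almost-linear-time minimum-cost flow (Chen et al. (2022)) give an $O(c)$-approximation in about $n^{1+1/c^2}$ time.

For a factor of $1+\varepsilon$, Andoni & Zhang (2023) achieved time $n^{2-\Omega(\varepsilon^2)}$. The spanner approach has since reached $n^{2-\Omega(\varepsilon)}$; see Andoni et al. (2026, Section 1.2). Beretta et al. (2025) reduce estimating the matching cost to approximate closest pair. They turn an $n^{2-\phi}$-time closest pair algorithm into an $n^{2-\Omega(\phi)}$-time estimator, which gives time $n^{2-\tilde\Omega(\varepsilon^{1/3})}$.

**Additive Approximations:** The Sinkhorn method (Cuturi (2013); Altschuler et al. (2017)) and the combinatorial algorithm of Lahn et al. (2019) find $\delta$-close plans in $n^2\,\mathrm{poly}(\log n,1/\delta)$ time.

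**Boosting:** The closest work is Theorem 1.1 of Agarwal et al. (2023). For inputs of polynomial spread in the unit hypercube, it gives expected error $\min\{\varepsilon,(d\log_{\sqrt d/\varepsilon}n)\mathcal W\}$ in $O(T(n,\varepsilon/d)\log_{\sqrt d/\varepsilon}n)$ time, with calls in dimension $d$. For uniform masses, their factor improves to $d\log\log n$.

Sherman (2017) and Zuzic (2023) boost coarse approximations to $1+\varepsilon$, but they need dual information with a multiplicative guarantee. For maximum matching in graphs, boosting from oracles that find only large matchings is known (Liu (2024); Mitrović & Sheu (2025)). Our reduction is in that spirit.

### 1.3 Our Results

**Theorem 1.1.** *Let $\mu$ and $\nu$ be distributions on $n$ points of Euclidean $\mathbb R^d$ with spread $\Delta$. Let $\varepsilon\in(0,1/3]$, and let $1\le k\le\log_2n$ be an integer. Using any additive algorithm, one can compute a $(1+\varepsilon)$-approximate transport plan, with high probability, in time*
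$$
(k/\varepsilon)^{O(1)}\,T(4n,\delta)\log n\;+\;d\,n^{1+2/k+o(1)}\big(\varepsilon^{-1}\log 2\Delta\big)^{O(1)},
\qquad\text{where }\ \delta=\Omega\Big(\frac{\varepsilon^2}{k^5\log(k/\varepsilon)}\Big).
$$
*The same holds for the $\ell_p$ norm, for any fixed $p\in[1,2)$, with $\log^4n$ in place of $\log n$. The additive algorithm is still run only on Euclidean instances.*

To compare with Agarwal et al. (2023), fix constants $\alpha,\gamma>0$ and assume polynomial spread. Apply Theorem 1.1 with relative error $\alpha$ and $k=\lceil3/\gamma\rceil$. Also compute one $\varepsilon$-close plan for the input, and return the cheaper of the two plans.

| | Agarwal et al. (2023) | This paper |
|---|---|---|
| Error | $\min\{\varepsilon,(d\log_{\sqrt d/\varepsilon}n)\mathcal W\}$ | $\min\{\varepsilon,\alpha\mathcal W\}$ |
| Guarantee holds | in expectation | with high probability |
| Additive calls | $O(\log_{\sqrt d/\varepsilon}n)$ levels at accuracy $\varepsilon/d$ | one at accuracy $\varepsilon$, and $O(\log n)$ at constant accuracy |
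| Other work | near-linear | $O(dn^{1+\gamma})$ |

Constant accuracy matters because the known subquadratic bounds in high dimension have the form $n^{2-\mathrm{poly}(\delta)}$. They become $n^{2-o(1)}$ when $\delta$ decreases with $d$ or $\log n$. Since the reduction also preserves the exponent of $n$, it gives an equivalence.

**Corollary 1.2.** *Fix $c\ge1$. For Euclidean inputs of dimension $n^{o(1)}$, the following are equivalent.*

1. *For all constants $\delta,\gamma>0$, a $\delta$-close plan for an EBM instance of diameter at most $1$ can be found in randomized $O(n^{c+\gamma})$ time.*
2. *For all constants $\varepsilon,\gamma>0$, a $(1+\varepsilon)$-approximate plan for arbitrary masses and polynomial spread can be found in randomized $O(n^{c+\gamma})$ time.*

**Overview of the Algorithm:** We maintain a sparse graph $H$ on $P$ and use the additive algorithm only to discover edges for it. Each round computes dual weights for the transport problem in $H$. It then builds one EBM instance whose near-optimal plans reveal many pairs that violate the dual constraints, and it adds those pairs to $H$. After the last round, we solve the transport problem in $H$.

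**Technical Challenge:** An additive algorithm may ignore any small set of pairs, so it cannot be relied on to find every violated constraint. Three observations get around this.

- Replicate each point in proportion to the *cost* it incurs in a coarse plan. Whenever $H$ is not yet good enough, the violated pairs contain a matching on a constant fraction of the copies (Lemma 3.3).
- After preprocessing, each point has violated pairs at only a constant number of distance scales (Lemma 3.1). All violations can then be encoded in one Euclidean instance of bounded diameter (Lemmas 3.4 and 3.5).
- A quadratic penalty on the dual weights makes *every* large matching of violated pairs useful, whichever one the additive algorithm reveals (Lemma 3.6).

**Limitations:** The result is a theoretical reduction, and we have not implemented it. With a quadratic-time additive algorithm, it is no faster than exact minimum-cost flow. Its value lies in the subquadratic range, where any progress on additive error now carries over to relative error.

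Our calls are made in dimension $\Theta(\log n)$ for fixed $\varepsilon$ and $\gamma$, even if $d$ is smaller. However, when $d$ is below a small multiple of $\gamma\log n/\log(1/\varepsilon)$, a $(1+\varepsilon)$-spanner (Har-Peled & Mendel (2006)) already gives time $O(n^{1+\gamma})$ with no calls. We do not know whether the quadratic dependence of $\delta$ on $\varepsilon$ is necessary.

## 2 Preliminaries

All graphs have vertex set $P$ and are connected, and the edge $uv$ has length $\|u-v\|$. Let $d_H$ denote distance in $H$. The graph $H$ is a *$t$-spanner* if $d_H(u,v)\le t\|u-v\|$ for all $u,v$. The *scale* $r(u,v)$ of two distinct points is the power of two $r$ with $r/2<\|u-v\|\le r$. The notation $\tilde O$ hides factors polynomial in $\log n$. The lemmas of this section adapt known constructions and are proved in Appendix A.

### 2.1 Transport in a Sparse Graph

For balanced $z$, let $\mathcal W_H(z)$ be the optimal transport cost under $d_H$, and write $\mathcal W_H=\mathcal W_H(\eta)$. Fix a point $u_0\in P$ and define the feasible dual weights
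$$
Y_H=\{y\in\mathbb R^P:\ y(u_0)=0,\ \ |y(u)-y(v)|\le\|u-v\|\text{ for every edge }uv\text{ of }H\}.
$$
By linear programming duality, $\mathcal W_H(z)=\max_{y\in Y_H}\langle z,y\rangle$. If $H$ is a $t$-spanner, then every $y\in Y_H$ is $t$-Lipschitz and $\mathcal W\le\mathcal W_H\le t\mathcal W$.

**Lemma 2.1.** *Given a graph $H$ with edge set $E$, a balanced $z$, and $\xi\in(0,1]$, one can compute a vector $y\in Y_H$ with $\langle z,y\rangle\ge(1-\xi)\mathcal W_H(z)$ and a plan for $z$ of cost at most $(1+\xi)\mathcal W_H(z)$. With high probability, this takes $|E|^{1+o(1)}\log^{O(1)}(2\Delta/\xi)$ time.*

### 2.2 Spanners and Random Centers

**Lemma 2.2.** *With high probability, one can compute a $t$-spanner with $2\le t=O(k^2)$ and $\tilde O(n^{1+1/k}\log2\Delta)$ edges in $\tilde O(dn^{1+1/k}\log2\Delta)$ time.*

**Lemma 2.3.** *For any $r>0$, one can sample a map $c:P\to P$ in $\tilde O(dn^{1+1/k})$ time such that $\|u-c(u)\|\le\beta r$ for all $u$, and $\Pr[c(u)=c(v)]\ge1/2$ whenever $\|u-v\|\le r$. Here $\beta=\Theta(\sqrt{k\log n})$ for $p=2$, and $\beta=\Theta(\log^2n)$ for $p<2$.*

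## 3 A (1+ε)-Approximation Algorithm for the 1-Wasserstein Problem

This section proves Theorem 1.1. We compute a plan of cost at most $(1+9\varepsilon)\mathcal W$, and the theorem follows by rescaling $\varepsilon$. We may assume $\varepsilon\ge1/n$, since otherwise Lemma 2.1 on the complete graph meets the time bound. All union bounds below are therefore over polynomially many events.

**The Initial Graph:** Compute a $t$-spanner $G$ by Lemma 2.2, and run the preprocessing of Thorup & Zwick (2005) on it. In $\tilde O(|E(G)|\,n^{1/k})$ expected time, this produces:

- sets $P=P_0\supseteq P_1\supseteq\dots\supseteq P_k=\emptyset$;
- the distances $\ell_i(u)=d_G(u,P_i)$, where $d_G(u,\emptyset)=\infty$, and a point $x_i(u)\in P_i$ attaining each finite one;
- the *bunches* $\mathrm{Bun}(v)=\bigcup_{i<k}\{x\in P_i:d_G(v,x)<\ell_{i+1}(v)\}$, of expected total size $O(kn^{1+1/k})$.

By restarting long runs, both bounds hold with high probability. Form $H_0$ from $G$ by joining each $u$ to all the points $x_i(u)$ and to all of $\mathrm{Bun}(u)$. Let $R(u)$ be the set of powers of two that lie in $[\ell_i(u)/(3t),\,4\ell_i(u)/\varepsilon]$ for some $i$ with $0<\ell_i(u)<\infty$. Then
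$$
|R(u)|\le J:=k\lceil1+\log_2(12t/\varepsilon)\rceil .
$$
The next lemma uses a case distinction familiar from the emulators of Thorup & Zwick (2006).

**Lemma 3.1.** *If $d_{H_0}(u,v)>(1+\varepsilon)\|u-v\|$, then $r(u,v)\in R(u)\cap R(v)$.*

*Proof.* Let $D=\|u-v\|$. Let $i$ be the largest index with $\ell_i(u)\le\varepsilon D/2$, so $0\le i<k$, and put $x=x_i(u)$. If $x\in\mathrm{Bun}(v)$, then
$$
d_{H_0}(u,v)\le\|u-x\|+\|x-v\|\le D+2\|u-x\|\le(1+\varepsilon)D,
$$
contrary to the hypothesis. Hence $\ell_{i+1}(v)\le d_G(v,x)\le tD+\varepsilon D/2$. It follows that
$$
\varepsilon D/2<\ell_{i+1}(u)\le d_G(u,v)+\ell_{i+1}(v)\le3tD .
$$
Since $D\le r(u,v)<2D$, we get $r(u,v)\in R(u)$. The same argument applies to $v$. $\square$

**Multiplicities:** Apply Lemma 2.1 to $G$ to get a plan $\sigma_0$ for $\eta$ whose cost $C$ satisfies $\mathcal W\le C\le2t\mathcal W$. Let $w_0(u)$ be the cost that $\sigma_0$ pays on pairs containing $u$, so that $\sum_uw_0(u)=2C$. Give the point $u$
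$$
m(u)=\lfloor n\,w_0(u)/(2C)\rfloor+1
$$
*copies*. The total number of copies $N$ lies in $[n,2n]$, and $w_0(u)\le2C\,m(u)/n$.

**The Penalized Dual:** For each scale $r\in\bigcup_uR(u)$, sample $s=\Theta(\log n)$ independent maps $c_{r,1},\dots,c_{r,s}$ by Lemma 2.3. By a Chernoff bound, the following holds with high probability, and we assume it from now on.

> (C) For each such $r$ and each pair with $\|u-v\|\le r$, we have $c_{r,j}(u)=c_{r,j}(v)$ for at least $s/4$ indices $j$.

For $f\in\mathbb R^P$, define
$$
E_f(u)=\sum_{r\in R(u)}\sum_{j=1}^s\Big(\frac{f(u)-f(c_{r,j}(u))}{t\beta r}\Big)^2,
\qquad
Q(f)=\frac1{NJs}\sum_{u\in P}m(u)E_f(u).
$$
Then $Q$ is a positive semidefinite quadratic form that is unchanged by adding a constant to $f$. If $f$ is $t$-Lipschitz, each square is at most $1$, so $Q(f)\le1$.

Set $\lambda=\varepsilon C/(2t)$, so that $\varepsilon\mathcal W/(2t)\le\lambda\le\varepsilon\mathcal W$, and define
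$$
\Phi(y)=\langle\eta,y\rangle-\lambda Q(y),\qquad\Phi_H=\max_{y\in Y_H}\Phi(y).
$$
Penalizing the dual is the idea behind stabilized column generation (du Merle et al. (1999)). Our bound on the number of rounds comes from the particular choice of $Q$. For every $H\supseteq H_0$,
$$
\max\{0,\mathcal W_H-\lambda\}\le\Phi_H\le t\mathcal W. \tag{1}
$$
The remaining parameters are
$$
\rho=\frac{\varepsilon}{32t^2},\qquad
\theta=\frac{\varepsilon}{144J},\qquad
\delta=\frac{\theta\rho}{8},\qquad
\kappa=\frac{\delta\varepsilon^2}{128Jt^2\beta^2},\qquad
I=\Big\lfloor\frac{8t^2}{\varepsilon\kappa}\Big\rfloor+1 .
$$

**Growing the Graph:** Start with $H=H_0$ and run $I$ rounds, each with three steps.

*1 - Computing dual weights:* Find $y\in Y_H$ with $\Phi(y)\ge\Phi_H-\lambda\kappa/4$, using the following lemma. Its proof is in Appendix B.

**Lemma 3.2.** *Such a $y$ can be found with $O(\kappa^{-1}\log(t/(\varepsilon\kappa)))$ evaluations of $\nabla\Phi$ and as many applications of Lemma 2.1 to $H$ with $\xi=\varepsilon\kappa/(64t^2)$.*

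Call a pair $(u,v)$ *violated* if $|y(u)-y(v)|>(1+\varepsilon)\|u-v\|$. Call it *strongly violated* if $|y(u)-y(v)|>(1+3\varepsilon)\|u-v\|$. Since $|y(u)-y(v)|\le d_{H_0}(u,v)$, Lemma 3.1 gives
$$
r(u,v)\in R(u)\cap R(v)\quad\text{for every violated pair }(u,v). \tag{2}
$$

*2 - Creating an EBM instance:* We use random Fourier features (Rahimi & Recht (2007)) of both the points and their dual weights. Let $\bar y=y/(1+\varepsilon)$. A standard $p$-stable variable $Z$ is one with $\mathbb E\,e^{\mathrm ixZ}=e^{-|x|^p}$ for all real $x$.

For each scale $r$, independently draw a vector $g_r\in\mathbb R^d$ and a scalar $h_r$ with independent standard $p$-stable entries. Also draw independent uniform phases $\phi_r,\psi_r\in[0,2\pi)$. Define
$$
X^{\pm}(u)=\sqrt2\sum_{r\in R(u)}\Big[\cos\Big(\frac{\langle g_r,u\rangle}{r}+\phi_r\Big)\pm\cos\Big(\frac{h_r\,\bar y(u)}{r}+\psi_r\Big)\Big].
$$
Repeat this experiment $q=\Theta(J^4\varepsilon^{-2}\log n)$ times. Let $a_u\in\mathbb R^q$ list the values of $X^+(u)/\sqrt{3Jq}$, and let $b_u$ list the values of $X^-(u)/\sqrt{3Jq}$.

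With high probability, all these vectors have Euclidean norm at most $1$ (Lemma 3.4); otherwise we skip the round. Make them unit vectors by appending two coordinates, one used only by the $a_u$ and the other only by the $b_u$. This does not change any inner product $\langle a_u,b_v\rangle$.

Next we add two dummy points, as is usual for partial transport (Caffarelli & McCann (2010)), and place them so that the instance stays Euclidean. Let
$$
\tau=\sqrt{2-2\theta},\qquad L=1/\tau-\tau/4\in(0,1).
$$
Let $\mathbf e$ be the unit vector in one more coordinate, and put $a_*=-L\mathbf e$ and $b_*=L\mathbf e$. One side of the instance has $m(u)$ copies of each $a_u$ and $N$ copies of $a_*$. The other side has $m(u)$ copies of each $b_u$ and $N$ copies of $b_*$. All points lie in the unit ball, and each side has $2N\le4n$ points.

*3 - Adding edges:* Scale the instance by $1/2$ and run the additive algorithm with accuracy $\delta$. Draw $\Theta(N+\delta^{-1}\log n)$ independent pairs from the returned plan, with probabilities proportional to mass. Process them in order, and keep a pair if:

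- it joins a copy of some $a_u$ to a copy of some $b_v$;
- $(u,v)$ is violated; and
- neither copy belongs to a pair already kept in this round.

Let $M$ be the resulting multiset of pairs $(u,v)$. Add these pairs to $H$ as edges.

**Retrieving the Transport Plan:** After round $I$, return the plan for $\eta$ given by Lemma 2.1 on $H$ with $\xi=\varepsilon$.

**Efficiency:** We have $t=O(k^2)$ and $J=O(k\log(k/\varepsilon))$. Hence $\delta=\Theta(\varepsilon^2/(Jt^2))$ is as claimed, and the instances have dimension $q+3=O(\delta^{-2}\log n)$.

Each round makes one call, and there are $I=(k/\varepsilon)^{O(1)}\beta^2$ rounds. This is $(k/\varepsilon)^{O(1)}\log n$ for $p=2$ and $(k/\varepsilon)^{O(1)}\log^4n$ for $p<2$. Preparing to sample from a returned plan takes time linear in its size, which is at most $T(4n,\delta)$.

Building $H_0$ takes $\tilde O(dn^{1+2/k}\log2\Delta)$ time, and centers are sampled at $O(\log(t\Delta/\varepsilon))$ scales. A gradient of $\Phi$ takes $O(nJs)$ time, and an instance takes $O(nJqd)$ time to build. The graph $H$ never has more than $\tilde O(n^{1+1/k}\log2\Delta)+IN$ edges. Since $k\le\log_2n$, Lemma 2.1 is applied $(\varepsilon^{-1}\log n)^{O(1)}$ times. These bounds add up to the running time in Theorem 1.1.

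**Quality of Approximation:** We show that $\Phi_H$ drops by a fixed amount in every round that starts with $\mathcal W_H\ge(1+6\varepsilon)\mathcal W$.

The first lemma repairs $y$ on a vertex cover of the strongly violated pairs, as in Lipschitz testing (Jha & Raskhodnikova (2013)). The additional observation is that the loss in the objective can be charged to the coarse plan $\sigma_0$.

**Lemma 3.3.** *If $\langle\eta,y\rangle\ge(1+4\varepsilon)\mathcal W$, then the $N$ copies contain at least $\rho N$ disjoint strongly violated pairs.*

*Proof.* Let $M^*$ be a maximal family of disjoint strongly violated pairs of copies. Let $S$ be the set of points all of whose copies are used by $M^*$. Then $\sum_{u\in S}m(u)\le2|M^*|$. By maximality, $y$ is $(1+3\varepsilon)$-Lipschitz on $P\setminus S$.

Define the McShane extension
$$
y'(u)=\min_{v\notin S}\big(y(v)+(1+3\varepsilon)\|u-v\|\big),
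$$
or $y'=0$ if $S=P$. This function is $(1+3\varepsilon)$-Lipschitz on $P$, so $\langle\eta,y'\rangle\le(1+3\varepsilon)\mathcal W$. The difference $f=y-y'$ vanishes outside $S$ and has Lipschitz constant at most $t+2\le2t$. Therefore
$$
\varepsilon\mathcal W\le\langle\eta,f\rangle
=\sum_{u,v}\sigma_0(u,v)\big(f(u)-f(v)\big)
\le2t\sum_{u\in S}w_0(u)
\le\frac{8tC|M^*|}{n}
\le\frac{16t^2\mathcal W|M^*|}{n}.
$$
Thus $|M^*|\ge\varepsilon n/(16t^2)\ge\rho N$. $\square$

**Lemma 3.4.** *With high probability, all the vectors $a_u,b_u$ have norm at most $1$ before padding, and after padding the following hold for all $u,v\in P$:*

1. *if $(u,v)$ is not violated, then $\|a_u-b_v\|_2\ge\tau$;*
2. *if $(u,v)$ is strongly violated, then $\|a_u-b_v\|_2\le\tau-\theta$.*

*Proof.* For a uniform phase $\phi$, we have $\mathbb E\,[2\cos(x+\phi)\cos(x'+\phi)]=\cos(x-x')$. Products of cosines with independent phases have mean zero. Hence $\mathbb E\,[X^\pm(u)^2]=2|R(u)|\le2J$, and
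$$
K(u,v):=\mathbb E\,[X^+(u)X^-(v)]=\sum_{r\in R(u)\cap R(v)}\Big(e^{-(\|u-v\|/r)^p}-e^{-(|\bar y(u)-\bar y(v)|/r)^p}\Big).
$$
If $(u,v)$ is not violated, then $|\bar y(u)-\bar y(v)|\le\|u-v\|$, so $K(u,v)\le0$.

If $(u,v)$ is strongly violated, then $|\bar y(u)-\bar y(v)|\ge(1+\varepsilon)\|u-v\|$, because $1+3\varepsilon\ge(1+\varepsilon)^2$. All terms of the sum are then nonnegative, and by (2) the term $r=r(u,v)$ is present. With $x=(\|u-v\|/r)^p\in[1/4,1]$, we obtain
$$
K(u,v)\ge e^{-x}(1-e^{-\varepsilon x})\ge\varepsilon xe^{-x}/2\ge\varepsilon/12 .
$$

We always have $|X^\pm(u)|\le2\sqrt2J$. By Hoeffding's inequality, with high probability the averages of $X^\pm(u)^2$ and of $X^+(u)X^-(v)$ over the $q$ trials are all within $\varepsilon/48$ of their means. In that event, the squared norms are at most $(2J+\varepsilon/48)/(3J)\le1$, and
$$
\big|\langle a_u,b_v\rangle-K(u,v)/(3J)\big|\le\theta .
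$$
So $\langle a_u,b_v\rangle\le\theta$ in case 1, and $\langle a_u,b_v\rangle\ge3\theta$ in case 2. After padding, $\|a_u-b_v\|_2^2=2-2\langle a_u,b_v\rangle$. This is at least $\tau^2$ in case 1, and at most $\tau^2-4\theta\le(\tau-\theta)^2$ in case 2. $\square$

**Lemma 3.5.** *If a round starts with $\mathcal W_H\ge(1+6\varepsilon)\mathcal W$, then $|M|\ge\delta N/2$ with high probability.*

*Proof.* By (1) and the choice of $y$,
$$
\langle\eta,y\rangle\ge\Phi(y)\ge\mathcal W_H-2\lambda\ge(1+4\varepsilon)\mathcal W,
$$
so Lemma 3.3 applies. Assume the event of Lemma 3.4. Consider the EBM instance before scaling, and give every point mass $1$.

Call a pair *proper* if neither of its points is a dummy. Suppose a plan $\sigma$ puts total mass $x$ on proper pairs. It must then put mass $x$ between the two dummies, and mass $2(N-x)$ on pairs with exactly one dummy. These two kinds of pairs have lengths $2L$ and $\sqrt{1+L^2}=1/\tau+\tau/4$. Since $2\sqrt{1+L^2}-2L=\tau$, the cost of $\sigma$ equals
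$$
2N\sqrt{1+L^2}-\mathrm{gain}(\sigma),\qquad\text{where}\quad
\mathrm{gain}(\sigma)=\sum_{(a,b)\text{ proper}}\sigma(a,b)\big(\tau-\|a-b\|_2\big).
$$

Match the pairs from Lemma 3.3, oriented arbitrarily. Match all other non-dummy points to dummies, and match the remaining dummies to each other. By Lemma 3.4, this plan has gain at least $\theta\rho N=8\delta N$.

In the present units, the error of the additive algorithm is at most $2\cdot2N\cdot\delta$. Its plan therefore has gain at least $4\delta N$. Only violated pairs contribute positively, and they contribute at most $\tau<2$ per unit of mass. So the plan puts mass at least $2\delta N$ on violated pairs.

While fewer than $\delta N/2$ pairs have been kept, the pairs sharing a copy with them carry mass less than $\delta N$. The next draw is then kept with probability at least $\delta N/(2N)=\delta/2$. A Chernoff bound completes the proof. $\square$

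**Lemma 3.6.** *Let $H'$ be the graph obtained by adding $M$ to $H$. If $|M|\ge\delta N/2$, then $\Phi_{H'}\le\Phi_H-\lambda\kappa/4$.*

*Proof.* Let $y'$ maximize $\Phi$ over $Y_{H'}$, and put $f=y-y'$. Take $(u,v)\in M$ and let $r=r(u,v)$. This pair is violated by $y$ and is an edge of $H'$, so
$$
|f(u)-f(v)|\ge\varepsilon\|u-v\|\ge\varepsilon r/2 .
$$
Hence $(f(u)-f(c))^2+(f(v)-f(c))^2\ge\varepsilon^2r^2/8$ for every point $c$. By (2), $r\in R(u)\cap R(v)$. By (C), the points $u$ and $v$ share their center in at least $s/4$ of the maps at scale $r$. Thus
$$
E_f(u)+E_f(v)\ge\frac{s\varepsilon^2}{32t^2\beta^2}.
$$
A point $u$ occurs in at most $2m(u)$ pairs of $M$. Summing over $M$ gives
$$
Q(f)\ge\frac{1}{2NJs}\cdot|M|\cdot\frac{s\varepsilon^2}{32t^2\beta^2}\ge\kappa .
$$
Both $y$ and $y'$ lie in the convex set $Y_H$. By the parallelogram law,
$$
\Phi_H\ge\Phi\Big(\frac{y+y'}2\Big)=\frac{\Phi(y)+\Phi(y')}2+\frac\lambda4Q(f)
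\ge\frac{\Phi_H-\lambda\kappa/4+\Phi_{H'}}2+\frac{\lambda\kappa}4 .
$$
Rearranging proves the lemma. $\square$

*Proof of Theorem 1.1.* With high probability, all subroutines succeed and the implication of Lemma 3.5 holds in every round. Suppose that the final graph nevertheless has $\mathcal W_H\ge(1+6\varepsilon)\mathcal W$. Adding edges never increases $\mathcal W_H$, so this inequality held at the start of every round. By Lemmas 3.5 and 3.6, $\Phi_H$ then decreased in total by at least
$$
I\lambda\kappa/4\ge I\varepsilon\kappa\mathcal W/(8t)>t\mathcal W,
$$
which contradicts (1). Hence the returned plan costs at most $(1+\varepsilon)(1+6\varepsilon)\mathcal W\le(1+9\varepsilon)\mathcal W$. $\square$

*Proof of Corollary 1.2.* Statement 1 implies statement 2 by Theorem 1.1 with $k=\lceil3/\gamma\rceil$, using statement 1 with $\gamma/2$ to absorb the factor $\log n$.

For the converse, assume $\delta\le1$ and snap the points to a grid of side $\delta/(8\sqrt d)$. The spread becomes $O(\sqrt d/\delta)$, the cost of each plan changes by at most $\delta/4$, and the new optimum is at most $2$. A $(1+\delta/4)$-approximate plan for the snapped points therefore gives a $\delta$-close plan for the original points. $\square$

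## A Missing Details of Section 2

### A.1 Proof of Lemma 2.1

We use two published results for graphs with $|E|$ arcs and integer data bounded by $U$. Both hold with high probability.

- An exact minimum-cost flow can be computed in $|E|^{1+o(1)}\log^2U$ time (Chen et al. (2022)).
- If there is no negative cycle, single-source shortest paths can be computed in $\tilde O(|E|\log U)$ time (Bernstein et al. (2022)). On the residual graph of an optimal flow, this gives optimal dual weights.

Assume $z\ne0$, and let $\xi'=\xi/8$ and $\zeta=\xi'\|z\|_1/(2n^2\Delta)$. Round each edge length down to a multiple of $\xi'$. Lengths are at least $1$, so each keeps at least a $1-\xi'$ fraction of its value.

Round the entries of $z$ toward zero to multiples of $\zeta$. Then trim the heavier side by multiples of $\zeta$ to obtain a balanced vector $z'$. The remainder $z-z'$ has the same signs as $z$ and total supply at most $n\zeta$. Distances in $H$ are at most $n\Delta$. Hence any plan for the remainder costs, even under $d_H$, at most
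$$
n^2\Delta\zeta=\xi'\|z\|_1/2\le\xi'\mathcal W_H(z).
$$

In units of $\xi'$ and $\zeta$, the rounded instance has integer data bounded by a polynomial in $n\Delta/\xi$. Solve it exactly, giving both directions of each edge a capacity larger than the total supply. After a shift, the optimal dual weights $y$ lie in $Y_H$, and
$$
\langle z,y\rangle\ge\big((1-\xi')^2-\xi'\big)\mathcal W_H(z)\ge(1-\xi)\mathcal W_H(z).
$$

The optimal flow has true cost at most $\frac{1+\xi'}{1-\xi'}\mathcal W_H(z)$. It is acyclic because all lengths are positive. We turn it into a plan in the manner of Fox & Lu (2020).

Process the vertices in topological order. Each vertex holds a list of (origin, amount) packets in a balanced search tree. It concatenates its incoming lists with its own supply, splits off a sublist of the required weight for each outgoing arc, and absorbs the rest. A split cuts at most one packet, so the process takes $O(|E|\log n)$ time.

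By the triangle inequality, the resulting plan for $z'$ costs no more than the flow. Adding a greedy plan for $z-z'$ gives total cost at most $(1+\xi)\mathcal W_H(z)$. $\square$

### A.2 Proof of Lemma 2.2

We follow Har-Peled et al. (2013), with the hash functions of Datar et al. (2004). For a width $\ell$, hash $u$ to $\lfloor\langle g,u\rangle/\ell+U\rfloor$, where $g$ has independent standard $p$-stable entries and $U$ is uniform in $[0,1)$. Two points at distance $D$ are separated with probability $\mathbb E\min\{1,|Z|D/\ell\}$, where $Z$ is standard $p$-stable. This probability is $\Omega(1)$ if $D>\ell$. It is always $O(\sqrt{D/\ell})$, since $\mathbb E|Z|^{1/2}<\infty$.

Partition $P$ by the values of $\Theta(\log n)$ independent hashes. With high probability, every part has diameter at most $\ell$. If $\ell=c_0k^2r$ for a large constant $c_0$, then two points within distance $r$ share a part with probability at least $n^{-1/k}$.

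For each scale $r=1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$, sample $O(n^{1/k}\log n)$ such partitions and add a star on every part. With high probability, each pair $u,v$ shares a part of diameter at most $c_0k^2r(u,v)$ in some partition at its own scale. It is then joined by a path of length at most $4c_0k^2\|u-v\|$. The size and time bounds follow from the number of partitions. $\square$

### A.3 Proof of Lemma 2.3

It suffices to sample a partition with two properties: with high probability all parts have diameter at most $\beta r$, and any pair within distance $r$ is separated with probability at most $1/3$. We then map each point to a representative of its part, and reset $c(u)=u$ whenever the representative is farther than $\beta r$.

For $p<2$, use the partition of Appendix A.2 with $\ell=c_0r\log^2n$. Each of the $\Theta(\log n)$ hashes separates such a pair with probability $O(1/(\sqrt{c_0}\log n))$, so a large constant $c_0$ suffices.

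For $p=2$, partitions with $\beta=O(\sqrt{\log n})$ exist by Charikar et al. (1998). To sample one quickly, we use a discrete variant of the rounding of Kindler et al. (2008) on blocks of coordinates.

*One block.* Let $\chi(x)=\cos(\pi x/2)$ for $|x|<1$, and $\chi(x)=0$ otherwise. For $x\in\mathbb R^h$, define a distribution on $\mathbb Z^h$ by $D_x(z)=\prod_i\chi(x_i-z_i)^2$. Its support has at most $2^h$ points.

When $h=1$, the curve $x\mapsto\sqrt{D_x}$ moves on the unit sphere of $\ell_2$ at speed $\pi/2$. Hence $\langle\sqrt{D_x},\sqrt{D_{x'}}\rangle\ge1-\pi^2|x-x'|^2/8$. These inner products lie in $[0,1]$ and multiply over coordinates, so the same inequality holds for every $h$ with $\|x-x'\|_2$. By Cauchy–Schwarz,
$$
\|D_x-D_{x'}\|_1\le2\big\|\sqrt{D_x}-\sqrt{D_{x'}}\big\|_2\le\pi\|x-x'\|_2 .
$$

Give each lattice point $z$ an independent standard exponential variable $e_z$, generated when first needed. Label $x$ by the point $z$ that minimizes $e_z/D_x(z)$. For $z$ in both supports, $x$ and $x'$ both receive label $z$ with probability
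$$
\Big(\sum_{z'}\max\Big\{\frac{D_x(z')}{D_x(z)},\frac{D_{x'}(z')}{D_{x'}(z)}\Big\}\Big)^{-1}
\ge\frac{\min\{D_x(z),D_{x'}(z)\}}{\sum_{z'}\max\{D_x(z'),D_{x'}(z')\}} .
$$
Summing over $z$ shows that the labels differ with probability at most $\|D_x-D_{x'}\|_1\le\pi\|x-x'\|_2$.

*All blocks.* Apply a Johnson–Lindenstrauss map $F$ into $d'=O(\log n)$ dimensions. With high probability, $\|u-v\|\le\|F(u)-F(v)\|\le2\|u-v\|$ for all $u,v\in P$. Split the coordinates into $b=O(k)$ blocks of size at most $\lceil(\log_2n)/k\rceil$. Label each block of $x_u=F(u)/(8\pi\sqrt b\,r)$ as above, and group together the points whose labels all agree. Each label requires examining at most $2n^{1/k}$ lattice points.

If $\|u-v\|\le r$, a union bound over the blocks and Cauchy–Schwarz show that $u$ and $v$ are separated with probability at most $\pi\sqrt b\,\|x_u-x_v\|_2\le1/4$. If $u$ and $v$ lie in the same part, then $x_u$ and $x_v$ differ by at most $2$ in every coordinate. Therefore $\|u-v\|\le16\pi\sqrt{bd'}\,r=O(\sqrt{k\log n})\,r$. $\square$

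## B Missing Details of Section 3

*Proof of Lemma 3.2.* We use the Frank–Wolfe method with approximate linear optimization (see Jaggi (2013)). Let $\omega=\kappa/64$ and start from $y=0$.

In each step, let $z=\nabla\Phi(y)$. This vector is balanced, because $\Phi$ is unchanged by adding a constant to $y$. Apply Lemma 2.1 to $z$ to obtain $y'\in Y_H$, and replace $y$ by $y+\omega(y'-y)\in Y_H$.

Since $Q\le1$ on $Y_H$, the Cauchy–Schwarz inequality for $Q$ gives $Q(y'-y)\le4$ and
$$
\mathcal W_H(z)\le t\mathcal W+2\lambda\le2t\mathcal W\le4t^2\lambda/\varepsilon .
$$
Thus $\langle z,y'\rangle$ is within $\xi\,\mathcal W_H(z)\le\lambda\kappa/16$ of its maximum over $Y_H$.

Let $\Gamma=\Phi_H-\Phi(y)$ be the current gap. By concavity, $\langle z,y'-y\rangle\ge\Gamma-\lambda\kappa/16$. Since $\Phi$ is quadratic,
$$
\Phi\big(y+\omega(y'-y)\big)=\Phi(y)+\omega\langle z,y'-y\rangle-\lambda\omega^2Q(y'-y)\ge\Phi(y)+\omega\Gamma-\omega\lambda\kappa/8 .
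$$
So the new gap is at most $(1-\omega)\Gamma+\omega\lambda\kappa/8$. By (1), the initial gap is at most $t\mathcal W\le2t^2\lambda/\varepsilon$. After $\lceil\omega^{-1}\ln(16t^2/(\varepsilon\kappa))\rceil$ steps, the gap is at most $\lambda\kappa/8+\lambda\kappa/8=\lambda\kappa/4$. $\square$
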